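# A DUAL ALGORITHM FOR STRICTLY CONVEX QUADRATIC PROGRAMS WITH MANY CONVEX QUADRATIC CONSTRAINTS, AND THE EXACT COMPLEXITY OF INTERSECTING ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a dual algorithm for minimizing a strictly convex quadratic function of $n$ variables subject to $m$ convex quadratic constraints, when bounds on a Lagrange multiplier are known. It approximates the solution within $\varepsilon$ in a number of exact arithmetic operations that is polynomial in $n$, $m$, $\log\kappa$ and $\log\log(4W/\varepsilon)$. Here $\kappa$ compares the curvature of the constraints, weighted by the multiplier bounds, with that of the objective, and $W$ measures the size of the data. The bound is global and needs no nondegeneracy assumption. It follows that polynomially many arithmetic operations decide exactly whether any number of rational ellipsoids have a common point. We also show that this problem is polynomial-time equivalent to PosSLP. The algorithm uses, as a quoted result, a recent polynomial-time method for fixed points in the maximum norm.

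## §1. The Problem

We study the problem

$$\min_{d\in\Re^n}\ \Phi(d)\equiv g^Td+\tfrac12d^TBd, \tag{1.1}$$

subject to

$$q_i(d)\equiv c_i+a_i^Td+\tfrac12d^TQ_id\le0,\qquad i=1,\dots,m, \tag{1.2}$$

where $B$ is symmetric positive definite and each $Q_i$ is symmetric positive semi-definite. We assume that numbers $\Lambda_i>0$ are given such that the solution $d^*$ has a Lagrange multiplier $\lambda^*$ with

$$0\le\lambda_i^*\le\Lambda_i,\qquad i=1,\dots,m. \tag{1.3}$$

Any strictly feasible point $\hat d$ supplies such numbers, because

$$\sum_i\lambda_i^*|q_i(\hat d)|\le\Phi(\hat d)-\Phi(d^*)\le\Phi(\hat d)+\tfrac12g^TB^{-1}g. \tag{1.4}$$

Yuan (1991) treated the case of two constraints that arises in the trust region method of Celis, Dennis and Tapia (1985). Assuming positive definiteness of $B$ and strict feasibility, he proved that a safeguarded Newton method for the dual problem converges, and that it converges superlinearly under a further nonsingularity condition. We show that his first two assumptions alone permit the speed of Newton's method, globally and at polynomial cost in the number of constraints.

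Define

$$\kappa=2+\sum_i\Lambda_i\operatorname{Trace}(B^{-1}Q_i),\qquad W=1+g^TB^{-1}g+\sum_i\big(\Lambda_i|c_i|+\Lambda_i^2a_i^TB^{-1}a_i\big). \tag{1.5}$$

Our main result, Theorem 4.5, is that $d^*$ can be found within $\varepsilon$ in

$$\operatorname{poly}\big(n,\ m,\ \log\kappa,\ \log\log(4W/\varepsilon)\big) \tag{1.6}$$

operations. An operation is an exact addition, subtraction, multiplication, division or comparison, and $\log$ has base two.

To our knowledge, no earlier bound is polynomial in $n$, $m$ and $\log\log(1/\varepsilon)$ together. Interior point methods have bounds proportional to $\log(1/\varepsilon)$ (Nesterov and Nemirovskii, 1994). Stabilized Newton methods converge superlinearly at degenerate solutions (Wright, 1998), but their guarantees hold in a neighbourhood that can be arbitrarily small for nearly degenerate problems. Doubly logarithmic bounds are known for a single ball (Ye, 1994), and for general algebraic problems at a cost exponential in $n$ (Renegar, 1992).

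The difference matters for exact questions, which may require exponentially many digits. The consistency of quadratic inequalities can be decided in polynomial time when $n$ or $m$ is fixed (Basu, Pollack and Roy, 2006; Grigoriev and Pasechnik, 2005). In general it lies in the counting hierarchy (Meiburg, 2026). For ellipsoids with rational data, (1.6) gives a polynomial number of operations with $n$ and $m$ both unrestricted, and with no assumption of strict feasibility.

The starting point is that the dual function remains smooth and concave when the multipliers are slightly negative. This lets us test a guess for the orders of magnitude of all the multipliers and slacks by Newton's method. The test improves the guess in the maximum norm of the exponents, and a fixed point algorithm in that norm completes the search. The fixed point algorithm is not ours. It is quoted from a recent preprint as Theorem 3.3, and all our polynomial bounds for complete problems depend on it.

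Section 2 develops the dual theory. The algorithm is stated in Section 3 and analysed in Section 4. Section 5 treats exact decisions and smooth convex programs, and Section 6 discusses the limits of the results.

## §2. Dual Theory

We replace $\Phi$ by $\Phi/W$ and $q_i$ by $\Lambda_iq_i/W$. The algorithm is invariant under linear changes of $d$, so in the analysis we may also take $B=I$. Until Theorem 4.5 we therefore have

$$\|g\|\le1,\quad\|a_i\|\le1,\quad|c_i|\le1,\quad0\le\lambda_i^*\le1,\quad\sum_iQ_i\preceq\kappa I, \tag{2.1}$$

where $\|\cdot\|$ is the Euclidean norm. We write $X\lesssim Y$ if $X\le(m\kappa)^cY$ for an absolute constant $c$.

Let $H(\lambda)=B+\sum_i\lambda_iQ_i$. Whenever this matrix is positive definite, define

$$d(\lambda)=-H(\lambda)^{-1}\Big(g+\sum_i\lambda_ia_i\Big),\qquad s(\lambda)=-q(d(\lambda)),\qquad\Psi(\lambda)=\Phi(d(\lambda))-\lambda^Ts(\lambda).$$

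Let $J(\lambda)$ have the columns $\nabla q_i(d(\lambda))$. As in Yuan (1991),

$$\nabla\Psi(\lambda)=-s(\lambda),\qquad\nabla^2\Psi(\lambda)=-J(\lambda)^TH(\lambda)^{-1}J(\lambda). \tag{2.2}$$

We fix one multiplier $\lambda^*$ satisfying (2.1) and put $s^*=s(\lambda^*)$. Then $d^*=d(\lambda^*)$ has norm at most $m+1$, and

$$\lambda_i^*s_i^*=0,\qquad0\le s_i^*\le-c_i-a_i^Td^*\le m+2. \tag{2.3}$$

**Lemma 2.1.** *Let $H(\lambda)\succeq\frac12I$, $H(\bar\lambda)\succeq\frac12I$ and $e=d(\lambda)-d(\bar\lambda)$. Then*

$$H(\lambda)e=-J(\bar\lambda)(\lambda-\bar\lambda), \tag{2.4}$$

$$(\lambda-\bar\lambda)^T(s(\lambda)-s(\bar\lambda))\ge\tfrac12\|e\|^2. \tag{2.5}$$

*Proof.* For every $d$,

$$\Phi(d)+\lambda^Tq(d)=\Psi(\lambda)+\tfrac12(d-d(\lambda))^TH(\lambda)(d-d(\lambda)).$$

Differentiation at $d(\bar\lambda)$ gives (2.4). Now evaluate the identity at $d(\bar\lambda)$, and add the same equation with $\lambda$ and $\bar\lambda$ exchanged. This shows that the left side of (2.5) equals $\frac12e^T(H(\lambda)+H(\bar\lambda))e$. ∎

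Set

$$\theta=1/(100m\kappa),\qquad\eta=\theta^2.$$

Given $u\in(0,32]^m$, let $U=\operatorname{diag}(u)$ and $Q(p)=\sum_ip_iu_iQ_i$. We parametrize the multipliers by

$$\lambda(x)=U(x-\eta\mathbf 1),\qquad x>0,$$

where $\mathbf 1$ is the vector of ones. Some multipliers may be negative, but $32\eta\kappa\le\frac12$ gives

$$H(\lambda(x))\succeq\tfrac12I+Q(x). \tag{2.6}$$

For $\tau>0$ define

$$f(x)=-\Psi(\lambda(x)),\qquad R(x)=\sum_i(x_i-\ln x_i),\qquad F_\tau=f/\tau+R.$$

When $\tau$ is understood, we write $\|p\|_x=(p^T\nabla^2F_\tau(x)p)^{1/2}$, and $\|\cdot\|_x^*$ for the dual norm. Note that $\|p\|_x^2\ge\sum_i(p_i/x_i)^2$.

**Lemma 2.2.** *The function $F_\tau$ is standard self-concordant on $\{x>0\}$ and has a unique minimizer $x(\tau)$.*

*Proof.* Differentiate along a direction $p$, and let $w=H^{-1}JUp$. The derivatives of $d$, $H$ and $JUp$ are $-w$, $Q(p)$ and $-Q(p)w$. Hence

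$$f''=w^THw,\qquad f'''=-3w^TQ(p)w.$$

Put $a^2=f''/\tau$ and $b^2=\sum_i(p_i/x_i)^2$. By (2.6), $|f'''|\le3bf''$. Therefore

$$|F_\tau'''|\le3a^2b+2b^3\le2(a^2+b^2)^{3/2}=2(F_\tau'')^{3/2}.$$

Further, $\Psi(\lambda(x))\le\Phi(d^*)-\lambda(x)^Ts^*\le\Phi(d^*)+\eta u^Ts^*$, so $f$ is bounded below. Thus the strictly convex function $F_\tau$ tends to infinity at the boundary of its domain and at infinity. ∎

The next lemma compares $x(\tau)$ with the unknown solution. For $\delta>0$ let

$$M(u,\delta)=\max_i\max\{1,\ \lambda_i^*/u_i,\ s_i^*u_i/\delta\}. \tag{2.7}$$

Thus $M=1$ means that every $u_i$ bounds $\lambda_i^*$ and every $\delta/u_i$ bounds $s_i^*$.

**Lemma 2.3.** *Let $\tau\ge\eta\delta$, $x=x(\tau)$, $\alpha_i=\lambda_i^*/u_i$ and $\beta_i=s_i^*u_i/\tau$. Then*

$$\frac{\|d(\lambda(x))-d^*\|^2}{2\tau}+\sum_i\Big[x_i(1+\beta_i)+\frac{\eta+\alpha_i}{x_i}\Big]\le3mM(u,\delta). \tag{2.8}$$

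*Proof.* The equation $\nabla F_\tau(x)=0$ says that $u_is_i/\tau=1/x_i-1$. Since $\alpha_i\beta_i=0$,

$$\begin{aligned}(\lambda_i-\lambda_i^*)(s_i-s_i^*)/\tau&=(x_i-\eta-\alpha_i)(1/x_i-1-\beta_i)\\&=1+\eta+\alpha_i+\eta\beta_i-x_i(1+\beta_i)-(\eta+\alpha_i)/x_i.\end{aligned}$$

We have $1+\eta+\alpha_i+\eta\beta_i\le3M$. Sum over $i$ and apply (2.5). ∎

The following estimate takes the place of a nondegeneracy assumption. It shows that the path $x(\tau)$ is almost stationary, except near at most $m+1$ values of $\log\tau$.

**Lemma 2.4.** *Let $\tau\ge\bar\tau$, and suppose that $x=x(\tau)$ and $\bar x=x(\bar\tau)$ lie in $[\eta/(12m),12m]^m$. Put $G=J(\lambda(\bar x))U$. Let $\Sigma$ consist of $\log\bar\tau$ and the logarithms of the positive eigenvalues of $G^TG$, and let $D$ be the distance from $\log\tau$ to $\Sigma$. Then*

$$\|\nabla R(x)\|_x^*\lesssim2^{-D/2}. \tag{2.9}$$

*Proof.* Put $\omega=2^{-D}$, so that $\bar\tau\le\omega\tau$. Write any vector as $p=p'+p''$, where $p'$ is its projection on the eigenvectors of $G^TG$ whose eigenvalues exceed $\tau$. These eigenvalues are at least $\tau/\omega$, and the others are at most $\omega\tau$. Hence

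$$\|p'\|\le\sqrt{\omega/\tau}\,\|Gp\|,\qquad\|Gp''\|\le\sqrt{\omega\tau}\,\|p\|. \tag{2.10}$$

On the given box we have $\|H\|\lesssim1$ and $\|\nabla R\|\lesssim1$. Also $\|Q(p)\|\lesssim\|p\|$.

Let $h=x-\bar x$ and $e=d(\lambda(x))-d(\lambda(\bar x))$. We have $\nabla f(x)=-\tau\nabla R(x)$, and likewise at $\bar x$. So (2.5) and (2.4) give

$$\tfrac12\|e\|^2\le h^T(\nabla f(x)-\nabla f(\bar x))\lesssim\tau,\qquad\|Gh\|=\|H(\lambda(x))e\|\lesssim\sqrt\tau. \tag{2.11}$$

Expanding each $q_i$ about $d(\lambda(\bar x))$ gives the exact identity

$$\tau\nabla R(x)^Tp=\bar\tau\nabla R(\bar x)^Tp+e^TGp+\tfrac12e^TQ(p)e. \tag{2.12}$$

By (2.11) and (2.12), $|e^TGp|\lesssim\tau\|p\|$ for all $p$. By (2.10) and (2.11), $\|h'\|\lesssim\sqrt\omega$ and $\|Gh''\|\lesssim\sqrt{\omega\tau}$. We can therefore improve the bound on $e$ to

$$\tfrac12\|e\|^2\le e^TH(\lambda(x))e=-e^TGh'-e^TGh''\lesssim\tau\sqrt\omega. \tag{2.13}$$

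Now let $\|p\|_x=1$. Then $\|p\|\lesssim1$, and (2.2) gives $\|J(\lambda(x))Up\|\lesssim\sqrt\tau$. Since $J(\lambda(x))Up=Gp+Q(p)e$, also $\|Gp\|\lesssim\sqrt\tau$. Thus (2.10) gives $|\nabla R(x)^Tp'|\lesssim\sqrt\omega$. Finally, (2.12) applied to $p''$, together with (2.10) and (2.13), gives

$$\tau|\nabla R(x)^Tp''|\lesssim\omega\tau+\sqrt\tau\sqrt{\omega\tau}+\tau\sqrt\omega.$$

The last two bounds prove (2.9). ∎

## §3. A Dual Algorithm

Let $K$ be a power of two with $2^K\ge m+2$. It determines the final accuracy.

The innermost procedure tests a guess $(u,\delta)$, where $u\in(0,32]^m$ and $\delta\ge2^{-K}$. It follows $x(\tau)$ and takes very long steps where the path is almost stationary. Skipping the uneventful parts of a central path is an idea of Vavasis and Ye (1996) for linear programming.

**Algorithm 3.1.**

*Step 0.* Set $x=\mathbf 1$, $\tau=\tau_0=\max\{\eta\delta,4\|\nabla f(\mathbf 1)\|_1\}$ and $\zeta=\eta\delta/(100\tau_0)$.

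*Step 1.* While $\|\nabla F_\tau(x)\|_x^*>\zeta$, replace $x$ by $x-\nabla^2F_\tau(x)^{-1}\nabla F_\tau(x)$.

*Step 2.* If $x\notin[\eta/(6m),6m]^m$, reject the guess and stop. Otherwise, if $\tau=\eta\delta$, accept it and return $x$.

*Step 3.* Let $\sigma=\|\nabla R(x)\|_x^*$. Let $t$ be the largest number $2^j$, with $j$ an integer, such that $t\max\{\sigma,\zeta\}\le1/8$. Set $\tau=\max\{\eta\delta,\tau/(1+t)\}$ and go to Step 1.

Norms are compared through their squares, so no square roots are needed.

We describe guesses by exponents $z$ in the cube $\mathcal K=[0,2K]^m$. Define

$$Z_i=\{z_i\in\Re:\ \lambda_i^*2^{z_i}\le1,\ \ s_i^*2^{K-z_i}\le1\},\qquad Z=Z_1\times\dots\times Z_m.$$

By (2.1) and (2.3), the interval $Z_i$ contains $0$ if $s_i^*=0$, and contains $2K$ if $\lambda_i^*=0$. Hence $Z$ meets $\mathcal K$. The distance from $z$ to $Z$ in the maximum norm is

$$\rho(z)=\log\max_i\max\{1,\ \lambda_i^*2^{z_i},\ s_i^*2^{K-z_i}\}, \tag{3.1}$$

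and $\rho\le2K$ on $\mathcal K$.

The next procedure moves an integer point $z\in\mathcal K$ towards the unknown box $Z$. It is in the spirit of the rescaling steps of Chubanov (2015), but it changes every coordinate and does not require the current bounds to be valid.

**Algorithm 3.2.**

*Step 1.* For integers $0\le r\le2K$, consider the guesses

$$u_i(r)=\min\{32,2^{r-z_i}\},\qquad\delta(r)=2^{2r-K}.$$

By bisection, find an $r$ whose guess is accepted by Algorithm 3.1, such that either $r=0$ or the guess for $r-1$ is rejected. Let $x$ be the vector returned for $r$.

*Step 2.* For each $i$, increase $z_i$ by $2$ if $u_i(r)=32$ or $x_i\le\theta$, and decrease it by $2$ otherwise. Return the projection $T(z)$ of the resulting point on $\mathcal K$.

Repeating this procedure could take a number of calls proportional to $K$. We accelerate it by the following result, which we quote in the form given by Lu, Xiao and Fang (2026, Lemma 4). Earlier, Chen, Li and Yannakakis (2024) obtained a polynomial number of evaluations, and Soleymani and Farina (2026) obtained quasipolynomial time.

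**Theorem 3.3** (quoted). *Let $E:[-1,1]^m\to[-1,1]^m$ be nonexpansive in the maximum norm, and be given by an oracle that evaluates it at dyadic points to a requested accuracy. A dyadic point $z$ with $\|E(z)-z\|_\infty\le2^{-b}$ can be computed in a number of bit operations polynomial in $m$ and $b$, including the lengths of all queries and answers.*

The map $T$ need not be nonexpansive. We therefore construct the answers of the oracle one at a time, following the Lipschitz extension argument of McShane (1934).

**Algorithm 3.4.**

*Step 1.* Run the algorithm of Theorem 3.3, rescaled to $\mathcal K$, with residual tolerance $1/2$. At its $k$-th query $z^k$, calculate $T(\hat z^k)$, where $\hat z^k$ is a nearest integer point. Answer with the vector $y^k$, where $y_i^k$ is the point nearest to $T(\hat z^k)_i$ in the interval

$$[0,2K]\cap\bigcap_{j<k}\big[\,y_i^j-\|z^k-z^j\|_\infty,\ \ y_i^j+\|z^k-z^j\|_\infty\big]. \tag{3.2}$$

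*Step 2.* Round the output of Step 1 to a nearest integer point $\hat z$, and set $z=T(\hat z)$.

*Step 3.* Run Algorithm 3.1 with $u_i=2^{-z_i}$ and $\delta=2^{-K}$. Return $d(\lambda(x))$.

## §4. Convergence Properties

We use three facts about a standard self-concordant function $F$ with minimizer $x^\circ$ (Nesterov, 2004, Section 4.1). Let $\nu=\|\nabla F(x)\|_x^*<1$.

- The Newton step stays in the domain, and the new value of $\nu$ is at most $(\nu/(1-\nu))^2$.
- We have $\|x-x^\circ\|_x\le\nu/(1-\nu)$.
- If $\|y-x\|_x\le1/2$, the local norms at $x$ and $y$ agree within a factor of two.

**Lemma 4.1.** *Algorithm 3.1 is well defined and terminates. With $M=M(u,\delta)$, we have*

1) *if $M=1$, it accepts, and $\|d(\lambda(x))-d^*\|^2\le\delta$;*

2) *whenever it accepts, $x_i\le\theta$ implies $\lambda_i^*/u_i\le M/32$, and $x_i>\theta$ implies $s_i^*u_i/\delta\le M/32$.*

*Proof.* We first show that $\nu\le1/4$ on every entry to Step 1. Initially this holds because $\nabla R(\mathbf 1)=0$ and $\nabla^2F_\tau(\mathbf 1)\succeq I$. Suppose that Step 3 replaces $\tau$ by $\tau^+=\tau/(1+t')$, where $t'\le t$. Then

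$$\nabla F_{\tau^+}=(1+t')\nabla F_\tau-t'\nabla R,\qquad\nabla^2F_{\tau^+}\succeq\nabla^2F_\tau.$$

Since $1+t'\le\tau_0/(\eta\delta)$, the new value of $\nu$ is at most $1/100+1/8<1/4$.

Thus Step 1 takes $O(\log\log(1/\zeta))$ Newton steps. It ends with

$$\|x-x(\tau)\|_x\le2\zeta\le1/50, \tag{4.1}$$

so $x_i$ and $x_i(\tau)$ agree within a factor of two. In Step 3 we have $\sigma\le\|x-\mathbf 1\|\le6m^{3/2}$, and hence

$$t\ge\frac1{16\max\{\sigma,\zeta\}}\ge\frac1{96m^{3/2}}. \tag{4.2}$$

This proves termination.

If $M=1$, then (2.8) gives $\eta/(3m)\le x_i(\tau)\le3m$ for all $\tau\ge\eta\delta$, so the guess is never rejected. At the end $\tau=\eta\delta$. By (2.5) and the convexity of $R$,

$$\tfrac12\|d(\lambda(x))-d(\lambda(x(\tau)))\|^2\le\tau(x-x(\tau))^T\nabla F_\tau(x)\le2\zeta^2\tau.$$

With (2.8), this gives $\|d(\lambda(x))-d^*\|\le(1+\sqrt{6m})\,\theta\sqrt\delta\le\sqrt\delta$, which proves 1).

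For 2), apply (2.8) at $\tau=\eta\delta$. If $x_i\le\theta$, then $x_i(\tau)\le2\theta$, so $\alpha_i\le6m\theta M$. If $x_i>\theta$, then $x_i(\tau)>\theta/2$, so $s_i^*u_i/\delta=\eta\beta_i\le6m\theta M$. Finally, $6m\theta\le1/32$ because $\kappa\ge2$. ∎

**Lemma 4.2.** *Whether it accepts or rejects, Algorithm 3.1 executes Step 3 at most*

$$O\big(m^{5/2}\log(m\kappa)+m\log K\big) \tag{4.3}$$

*times. Its cost is polynomial in $n$, $m$, $\log\kappa$ and $\log K$.*

*Proof.* By (2.1), $\|\nabla f(\mathbf 1)\|_1\lesssim1$. Hence $\log(1/\zeta)=O(K+\log(m\kappa))$.

Let $\tau_0>\dots>\tau_N$ be the values at which Step 2 does not reject. By (4.1), all the points $x(\tau_j)$ lie in the box of Lemma 2.4. We apply that lemma with $\bar\tau=\tau_N$, so that the same set $\Sigma$ serves for every $j$. Let $D_j$ be the distance from $\log\tau_j$ to $\Sigma$. Then

$$\zeta\le\tau_N/\tau_j\le2^{-D_j}. \tag{4.4}$$

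By (4.1), the value of $\sigma$ at the computed point is at most twice its value at $x(\tau_j)$, plus $4\zeta$. So (2.9) and (4.4) give $\max\{\sigma,\zeta\}\lesssim2^{-D_j/2}$. By (4.2), there is a number $\bar D\ge1$, of order $\log(m\kappa)$, such that for $j\le N-2$

$$\log\tau_j-\log\tau_{j+1}\ge D_j/4\qquad\text{whenever }D_j\ge\bar D. \tag{4.5}$$

Assign each $j\le N-2$ to a nearest point of $\Sigma$, and consider the indices assigned to one point. By (4.2), only $O(m^{3/2}\bar D)$ of them have $D_j<\bar D$. For the others we use (4.5). While $\log\tau_j$ is above the point, each distance is at most $3/4$ of the previous one. Below the point, each distance is at least $5/4$ of the previous one. Since $1\le D_j\le\log(1/\zeta)$, there are $O(\log\log(1/\zeta))$ such indices. The set $\Sigma$ has at most $m+1$ points, which proves (4.3).

By (2.2), a Newton step costs $O((m+n)^3)$ operations. The number $t$ is found by repeated squaring and bisection on its exponent, whose modulus is $O(\log(m/\zeta))$. ∎

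**Lemma 4.3.** *Algorithm 3.2 calls Algorithm 3.1 $O(\log K)$ times, and*

$$\rho(T(z))\le\max\{\rho(z)-2,\ 0\}. \tag{4.6}$$

*Proof.* Write $\rho=\rho(z)$. From (2.7), (3.1) and $\lambda_i^*\le1$ we obtain

$$M(u(r),\delta(r))\le\max\{1,2^{\rho-r}\}.$$

By Lemma 4.1, every $r\ge\rho$ is accepted, and in particular $r=2K$. If $r=0$ is rejected, bisection keeps one rejected and one accepted end point until they are adjacent. This needs no monotonicity in $r$. In either case the chosen $r$ satisfies $r\le\rho+1$, so $2^rM\le2^{\rho+1}$.

Suppose that $z_i$ is increased. Then $\lambda_i^*2^{z_i-r}\le M/32$. This follows from $\lambda_i^*\le1$ if $u_i(r)=32$, and from Lemma 4.1 otherwise. Thus

$$\lambda_i^*2^{z_i+2}\le2^{\rho-2},\qquad s_i^*2^{K-z_i-2}\le2^{\rho-2},$$

where the second inequality comes from (3.1).

If $z_i$ is decreased, then $u_i(r)=2^{r-z_i}$, and Lemma 4.1 gives $s_i^*2^{K-z_i-r}\le M/32$. Thus

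$$s_i^*2^{K-z_i+2}\le2^{\rho-2},\qquad\lambda_i^*2^{z_i-2}\le2^{\rho-2}.$$

Projection on $\mathcal K$ does not increase $\rho$, because each $Z_i$ meets $[0,2K]$. ∎

**Lemma 4.4.** *Steps 1 and 2 of Algorithm 3.4 are well defined and produce an integer point of $Z\cap\mathcal K$. The number of calls to Algorithm 3.2, and the remaining work, are polynomial in $m$ and $\log K$.*

*Proof.* The function $b(z)=\max\{\rho(z)-1,0\}$ has Lipschitz constant one in the maximum norm. We prove by induction that

$$\|y^j-y^k\|_\infty\le\|z^j-z^k\|_\infty\quad(j<k),\qquad\rho(y^k)\le b(z^k). \tag{4.7}$$

Fix $i$, and let $I$ be the interval of points within distance $b(z^k)$ of $Z_i$. The intervals in (3.2) meet pairwise, by the induction hypothesis and the triangle inequality. Each of them also meets $I$, because $[0,2K]$ meets $Z_i$ and

$$\operatorname{dist}(y_i^j,Z_i)\le b(z^j)\le b(z^k)+\|z^k-z^j\|_\infty.$$

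Finitely many intervals that meet pairwise have a common point. So (3.2) contains a point $w\in I$.

By (4.6) and $\rho(\hat z^k)\le\rho(z^k)+\frac12$, we also have $T(\hat z^k)_i\in I$. The number $y_i^k$ lies between $T(\hat z^k)_i$ and $w$, so it belongs to $I$. This proves (4.7).

At any stage, the formula

$$E_i(z)=\min\Big\{2K,\ \min_j\big(y_i^j+\|z-z^j\|_\infty\big)\Big\}$$

defines a nonexpansive map of $\mathcal K$ into itself that agrees with all the answers so far. Every initial part of our run is therefore part of a legitimate run of the algorithm of Theorem 3.3, and the run stops within the polynomial bound of that theorem. The answers are dyadic and need no more binary places than the longest query. We store them exactly, and round the copy passed to that algorithm if it asks for fewer places.

Let $\tilde z$ be the output. For the analysis, treat it as one more query, with answer $\tilde y$, and include this pair in the definition of $E$. The run is still consistent with $E$, so $\|\tilde y-\tilde z\|_\infty\le\frac12$. By (4.7),

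$$\rho(\tilde z)\le\max\{\rho(\tilde z)-1,0\}+\tfrac12,$$

which forces $\rho(\tilde z)\le\frac12$. Hence $\rho(\hat z)\le1$, and (4.6) gives $\rho(T(\hat z))=0$. ∎

We now return to the original scaling.

**Theorem 4.5.** *Let $B$ be positive definite, let each $Q_i$ be positive semi-definite, and let bounds (1.3) be given. For $0<\varepsilon<1$, Algorithm 3.4 with a suitable $K$ calculates a vector $d$ satisfying*

$$(d-d^*)^TB(d-d^*)\le\varepsilon^2$$

*in a number of operations polynomial in $n$, $m$, $\log\kappa$ and $\log\log(4W/\varepsilon)$, where $\kappa$ and $W$ are defined by (1.5).*

*Proof.* By repeated squaring, find the least power of two $K$ such that $2^K\ge\max\{m+2,W/\varepsilon^2\}$. By Lemma 4.4, the guess in Step 3 has $M=1$. By Lemma 4.1, the squared error is at most $2^{-K}$ in the scaled problem, and so at most $W2^{-K}\le\varepsilon^2$ in the original one.

Each power of two in a guess costs $O(\log K)$ operations. The operation bound now follows from Lemmas 4.2–4.4. ∎

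## §5. Applications

We first consider rational data, and let $L$ be the total binary length of the input.

**Theorem 5.1.** *Each of the following problems can be solved exactly in $\operatorname{poly}(L)$ operations.*

1) *Given problem (1.1)–(1.2), a rational strictly feasible point and a rational polynomial $p$ of degree at most two, find the sign of $p(d^*)$. In particular, find the active constraints, or compare the optimal value with a rational number.*

2) *Given a system of inequalities, each either linear or strictly convex quadratic, decide whether it is consistent. No strict feasibility is assumed here.*

*Proof.* 1) By (1.4), we can choose the $\Lambda_i$ so that $\log\kappa$ and $\log W$ are polynomial in $L$.

The number $p(d^*)$ is the only $y$ for which some $(d,\lambda)$ satisfies the optimality conditions and $y=p(d)$. These conditions have degree at most three. By quantifier elimination (Basu, Pollack and Roy, 2006, Theorem 14.16), this set of $y$ is described by the signs of univariate integer polynomials whose coefficients have at most $2^{\operatorname{poly}(L)}$ bits. An isolated point of such a set is a root of one of the nonzero polynomials. Therefore

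$$p(d^*)=0\qquad\text{or}\qquad|p(d^*)|\ge2^{-2^{\operatorname{poly}(L)}}. \tag{5.1}$$

Both $\|d^*\|$ and $\|B^{-1}\|$ are at most $2^{\operatorname{poly}(L)}$. So a tolerance $\varepsilon=2^{-2^{\operatorname{poly}(L)}}$, formed by repeated squaring, determines $p(d^*)$ within a third of the bound in (5.1). Apply Theorem 4.5.

2) Let $q_1,\dots,q_k$ be the strictly convex functions, and let $P$ be the polyhedron defined by the linear inequalities. By linear programming, we may assume that $P\ne\emptyset$ and $k\ge1$. For each $j\le k$, let $\phi_j$ be the optimal value of

$$\min\ q_j(d)+kt+t^2\quad\text{subject to}\quad q_i(d)\le t\ \ (i\ne j),\quad t\ge0,\quad d\in P. \tag{5.2}$$

If the system is consistent, then every $\phi_j\le0$.

Otherwise the coercive function $\max_iq_i$ has a positive minimum on $P$. By convex duality there are weights $\mu_i\ge0$, summing to one, with $\sum_i\mu_iq_i>0$ on $P$. Choose $j$ with the largest weight. Every feasible point of (5.2) then satisfies

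$$q_j(d)+kt\ge q_j(d)+\sum_{i\ne j}(\mu_i/\mu_j)q_i(d)>0,$$

so $\phi_j>0$. It is therefore enough to find the signs of the $\phi_j$.

The objective of (5.2) is strictly convex. Since $P$ contains a point of norm at most $2^{\operatorname{poly}(L)}$, the solution $(d^*,t^*)$ has a bound of the same form. Multipliers exist, because the nonlinear constraints hold strictly for large $t$. The multipliers of the constraints involving $t$ sum to $k+2t^*$. Those of $P$ can be supported on linearly independent rows, and are then at most $2^{\operatorname{poly}(L)}$ by Cramer's rule. Hence (1.3) holds with $\Lambda_i=2^{\operatorname{poly}(L)}$, and the argument of 1) applies. ∎

The numbers in these calculations may have exponentially many bits. The next theorem determines what this means in the Turing model.

PosSLP is the problem of deciding whether a straight-line program with operations $+,-,\times$, starting from $1$, produces a positive integer. A decision problem that is solvable in polynomially many of our operations, with rational constants, is solvable in polynomial time with an oracle for PosSLP (Allender et al., 2009). Tarasov and Vyalyi (2008) proved that semidefinite feasibility is at least as hard as PosSLP. We use a different construction, which needs only ellipsoids.

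**Theorem 5.2.** *Deciding the consistency of a system of strictly convex quadratic inequalities with rational coefficients is equivalent to PosSLP under polynomial-time Turing reductions.*

*Proof.* One direction follows from Theorem 5.1. For the other, take a program of length $h$ with output $N$.

We first simulate the program with the function $\chi(a)=a^2/(1+a^2)$. Arrange it in $h$ stages, each of which recomputes the list of all values so far, including $1$. Every entry of a new list is a product of two factors, each an old entry or a sum or difference of two old entries. Sums and copies are multiplied by the entry $1$.

Start from a small number $t>0$ in place of $1$, and replace each product $XY$ by

$$\chi\big((X+Y)/2\big)-\chi\big((X-Y)/2\big).$$

This differs from $XY$ by at most $2\max\{|X|,|Y|\}^4$. After stage $k$, a value $V$ is represented by $t^{2^k}(V+\text{error})$. Let $E_k$ be the largest modulus of these errors, and let $A=2(2^{2^h}+1)$. Then $E_0=0$, and while $E_k\le1$ we have

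$$E_{k+1}\le4AE_k+2tA^4.$$

Obtain $t$ by applying $\chi$ to $1/2$ a total of $2h+10$ times. Then $E_k\le t(4A)^{h+4}\le1/8$ for all $k\le h$.

We have constructed a chain $y_j=\chi(a_j)$, $j=1,\dots,l$, of polynomial length, where $a_j$ is a rational affine function of $y_1,\dots,y_{j-1}$ with bounded coefficients. Let $y^*$ be its solution. Let the linear form $w(y)$ be the final representative of $1$ minus twice that of $N$. Then $N>0$ if and only if $w(y^*)\le0$.

Next we isolate $y^*$ by ellipsoids. Introduce variables $v_j$ with intended values $v_j^*=a_j^*/(1+a_j^{*2})$, where $a_j^*=a_j(y^*)$. The rational quadratics

$$\psi_{j1}=a_jv_j-y_j,\qquad\psi_{j2}=v_j+a_jy_j-a_j,\qquad\psi_{j3}=v_j^2+y_j^2-y_j$$

vanish at $(v^*,y^*)$. Writing $\Delta$ for deviations from this point, direct expansion gives

$$\begin{aligned}\psi_{j3}-(1-y_j^*)\psi_{j1}-v_j^*\psi_{j2}&=\Delta v_j^2+\Delta y_j^2-\Delta a_j\big[(1-y_j^*)\Delta v_j+v_j^*\Delta y_j\big]\\&\ge\tfrac12\big(\Delta v_j^2+\Delta y_j^2-\Delta a_j^2\big),\end{aligned} \tag{5.3}$$

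where we used $(1-y_j^*)^2+v_j^{*2}\le1$.

Choose an integer $C\ge1$ such that $\Delta a_j^2\le C\sum_{k<j}\Delta y_k^2$ for all $j$. Let $S^*$ be the sum of the left sides of (5.3) with weights $(4C)^{-j}$. Since $C\sum_{j>k}(4C)^{-j}\le\frac13(4C)^{-k}$,

$$S^*\ge\tfrac13(4C)^{-l}\big(\|\Delta v\|^2+\|\Delta y\|^2\big). \tag{5.4}$$

Regard $S^*$ as a linear combination of the $\psi_{jk}$. By (5.4), there is a rational $\beta=2^{-\operatorname{poly}(h)}$ such that changing its coefficients by at most $2\beta$ in the 1-norm preserves strict convexity. The point $(v^*,y^*)$ can be approximated to polynomially many bits in polynomial time, because each link of the chain has a bounded Lipschitz constant. So we can calculate a rational combination $S$ whose coefficients are within $\beta$ of those of $S^*$ in the 1-norm.

Consider the strictly convex inequalities

$$S\pm\beta\psi_{jk}\le0\quad\text{for all }j,k,\qquad S+w(y)\le0.$$

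The first group holds at $(v^*,y^*)$. It also implies $S^*\le0$, because $S^*$ is a convex combination of its left sides. By (5.4), its only solution is $(v^*,y^*)$, where $S=0$. Thus the whole system is consistent exactly when $N>0$. ∎

Finally we return to nonlinear programming, where subproblems of the form (1.1)–(1.2) originate. Convergence of order $3/2$ for methods with quadratically constrained subproblems is known (Anitescu, 2002). Theorem 4.5 shows that such subproblems can be solved cheaply enough for this rate to appear in the total operation count.

**Theorem 5.3.** *Let $h_0,\dots,h_m$ be convex and twice continuously differentiable on $\Re^n$, with $\nabla^2h_0\succeq I$. Let $d^*$ minimize $h_0$ subject to $h_i\le0$ $(i\ge1)$, with a multiplier whose 1-norm is at most a known number $\Gamma\ge2$. Suppose that, on the unit ball about $d^*$, $\Gamma$ also bounds $|h_i|$, $\|\nabla h_i\|$, $\|\nabla^2h_i\|$ and the Lipschitz constant of $\nabla^2h_i$, for $i=0,\dots,m$.*

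*Let $e_0=1/(100\Gamma^2)$ and $0<\varepsilon\le e_0$. From any point within $e_0$ of $d^*$, a point within $\varepsilon$ can be calculated using $O(\log\log(1/\varepsilon))$ evaluations of the functions and their first two derivatives, and $\operatorname{poly}(n,m,\log\Gamma,\log\log(1/\varepsilon))$ operations.*

*Proof.* Let $\|y-d^*\|\le e$, where $\varepsilon\le e\le e_0$, and let $\tilde h_i$ be the second-order Taylor polynomial of $h_i$ at $y$. Consider

$$\min\ \tilde h_0(d)+\Gamma t+\tfrac12t^2\quad\text{subject to}\quad\tilde h_i(d)\le t\ \ (i\ge1),\quad t\ge0. \tag{5.5}$$

Minimizing over $t$ gives a convex function $\tilde p(d)$. Let $p(d)$ be the same function formed with the $h_i$. The multiplier bound and the strong convexity of the Lagrangian give

$$p(d)\ge p(d^*)+\tfrac12\|d-d^*\|^2.$$

On the ball $\|d-d^*\|\le e$, each Taylor error is at most $\frac43\Gamma e^3$, and the minimizing values of $t$ are at most $2\Gamma$. Hence

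$$|p-\tilde p|\le\tfrac43\Gamma e^3(1+3\Gamma)\le5\Gamma^2e^3$$

on that ball. It follows that $\tilde p>\tilde p(d^*)$ on the sphere of radius $5\Gamma e^{3/2}\le e$ about $d^*$. By convexity, the minimizer of $\tilde p$ lies inside this sphere.

The multipliers of (5.5) therefore sum to $\Gamma+t\le3\Gamma$. In the variables $(d-y,t)$, both $\kappa$ and $W$ are polynomial in $n$, $m$ and $\Gamma$. Solve (5.5) to accuracy $\varepsilon^2$ by Theorem 4.5. The new error is at most $e^+=6\Gamma e^{3/2}$, so that

$$36\Gamma^2e^+=(36\Gamma^2e)^{3/2}.$$

Since $36\Gamma^2e_0=0.36$, the error bound reaches $\varepsilon$ after $O(\log\log(1/\varepsilon))$ iterations. ∎

## §6. Discussion

None of the bounds involves the smallest positive multiplier, the smallest positive slack, or a singular value of the active constraint gradients. The multiplier need not be unique, and the dual Hessian may be singular. Its eigenvalues affect where Algorithm 3.1 takes short steps, but by Lemma 2.4 they do not affect the bound on the number of steps.

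The results concern exact arithmetic, and we have made no numerical experiments. The polynomial behind Theorem 3.3 has a large degree (see the exponents quoted in [21]), so Algorithm 3.4 is not proposed for practical use. Lemmas 4.1–4.3 and the hardness half of Theorem 5.2 do not depend on that theorem. The need for a search of this kind is not surprising, since linear inequalities with doubly exponential coefficients already encode mean-payoff games (Schewe, 2009).

Linear constraints do not contribute to $\kappa$, so their multiplier bounds enter (1.6) only through two logarithms. For the other constraints we pay for $\log\kappa$, because the allowance $\eta$ for negative multipliers must keep $H(\lambda)$ positive definite. For this reason we have not covered singular $B$, nor the exact consistency of systems whose nonzero Hessians are singular. We do not know whether $\log\kappa$ can be replaced by $\log\log\kappa$ in Theorem 4.5.

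## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen, On the complexity of numerical analysis, *SIAM J. Comput.*, **38** (2009), 1987–2006.

[2] M. Anitescu, A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming, *SIAM J. Optim.*, **12** (2002), 949–978.

[3] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

[4] M.R. Celis, J.E. Dennis and R.A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in: *Numerical Optimization* (SIAM, Philadelphia, 1985), 71–82.

[5] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. STOC*, 2024.

[6] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming*, **153** (2015), 687–713.

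[7] D. Grigoriev and D.V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity*, **14** (2005), 20–52.

[8] T. Lu, H. Xiao and Q. Fang, A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions, arXiv:2611.35463, 2026.

[9] E.J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.*, **40** (1934), 837–842.

[10] A. Meiburg, $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514, 2026.

[11] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[12] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[13] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM J. Comput.*, **21** (1992), 1008–1025.

[14] S. Schewe, From parity and payoff games to linear programming, *Proc. MFCS*, 2009.

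[15] A. Soleymani and G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122, 2026.

[16] S.P. Tarasov and M.N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, *Discrete Appl. Math.*, **156** (2008), 2070–2078.

[17] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, **74** (1996), 79–120.

[18] S.J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, *Comput. Optim. Appl.*, **11** (1998), 253–275.

[19] Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions, *J. Complexity*, **10** (1994), 271–280.

[20] Y. Yuan, A dual algorithm for minimizing a quadratic function with two quadratic constraints, *J. Comput. Math.*, **9** (1991), 348–359.

[21] Explicit strongly polynomial bounds for mean-payoff and parity games, preprint, arXiv:2612.09645, 2026.
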